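# Superlinear lower bounds for the exact computation of the conjunctive and disjunctive decompositions of D-S Theory on focal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaveroche, Davoine and Cherfaoui showed that the conjunctive decomposition of a belief function can be computed on its focal points alone, at linear cost in favorable cases. We prove that linear cost is impossible in general, even when every focal point is a focal set. We consider exact algorithms on real numbers and count only multiplications, divisions and square roots. For $n\le N\le 2^n$ and $N$ large, we construct families of at most $N$ focal points on at most $n$ states that require
$$\Omega\Big(N\sqrt{\log N\cdot\log(2n/\log N)}\Big)$$
such operations. The bound holds for the decomposition, for the Cautious fusion rule, and for the single number measuring the conflict of that rule. Dempster's rule needs at most $2N$. On affine planes whose order is a power of two, the three problems have complexity exactly $\Theta(N\log N)$, the upper bound using square roots. Our lower bounds rest on Strassen's degree bound. We prove that on no family of focal points can the degree of the decomposition give a bound larger than ours by more than a factor $O(\sqrt{\log(2n/\log N)})$.

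## 1 Introduction

In Dempster-Shafer Theory (DST) [20], a state of belief about a finite frame $\Omega$ is a distribution of mass over subsets of $\Omega$. When independent sources are fused, it suffices to multiply their commonality functions. When the sources may overlap, one turns to the Cautious rule [9], which acts on the weights of the conjunctive decomposition [21]. The cost of this second kind of fusion is usually attributed to the computation of these weights.

Two lines of work have reduced it. The first operates on the whole of $2^\Omega$, through the Fast Möbius Transform (FMT) [13], in $O(n2^n)$ operations for $n=|\Omega|$. The second is due to Chaveroche, Davoine and Cherfaoui [6]. They proved that the weights differ from 1 only at *focal points*, the intersections of focal sets. With $N$ focal points, their formula takes between $O(N)$ and $O(N^2)$ operations, the linear case including consonant and quasi-Bayesian mass functions. Faster transforms are given in [7, 8], and the lattice algorithm of Björklund et al. [3] takes $O(nN)$ operations. This leaves open whether some better formula could always achieve linear cost.

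The known lower bounds do not decide this question. Kennes [13] showed that a zeta transform on a lattice needs one addition per covering pair, but only for algorithms that use additions alone (see also [12]). Cancellations can beat this bound, as Perles and Weinstein showed for subspace lattices [19]. Morgenstern's determinant bound [16] allows cancellations, but is restricted to linear circuits with bounded constants. The restriction matters: a recent preprint computes the Fourier transform below that bound with unrestricted constants [17]. Orponen's hardness result [18] concerns Dempster's rule with an unbounded number of sources. To our knowledge, no superlinear lower bound has been published for unrestricted algebraic algorithms computing the decomposition on given focal points.

Here, we prove such bounds. The weights are monomials in the commonalities, so a determinant of their exponents counts the solutions of a polynomial system. Strassen's degree bound [22] then applies, whatever constants and cancellations the algorithm uses. We obtain:

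- a lower bound for each family closed under intersection, in terms of the singular values of its inclusion matrix (Theorem 3.4);
- explicit families with a superlinear bound in the whole range $n\le N\le 2^n$, $N$ large (Theorem 3.7);
- a family of complexity $\Theta(N\log N)$ when square roots are allowed, on which the formula of [6] takes $\Theta(N^{3/2})$ operations (Theorem 3.9);
- an upper bound on the degree, valid for every family, which nearly matches our constructions (Theorem 4.4).

Section 2 fixes the notation and the model of computation. Section 3 proves the lower bounds and gives the matching algorithm. Section 4 bounds the degree from above. Section 5 carries the results over to the disjunctive decomposition, and Section 6 concludes.

## 2 Preliminary definitions

We write $\log$ for the logarithm in base 2. For a positive vector $x$ and an integer matrix $E$, the vector $x^E$ has entries $\prod_j x_j^{E_{ij}}$. The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The empty minor of a matrix equals 1.

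### 2.1 Representations on focal points

**Definition 2.1** (*Closed family*). A closed family is a set $\mathcal L\subseteq 2^\Omega$ that contains $\emptyset$ and $\Omega\neq\emptyset$ and is closed under intersection. We put $N=|\mathcal L|$ and $n=|\Omega|$. Its *zeta matrix* $Z$ is indexed by $\mathcal L$, with $Z(B,A)=1$ if $B\subseteq A$ and $0$ otherwise. This matrix is unitriangular in a suitable order, and we write $\mu=Z^{-1}$.

A mass function $m$ is *admissible* if its focal sets are exactly the members of $\mathcal L$. These are then also its focal points. Its commonalities on $\mathcal L$ are $q=Zm$. Since $q(\emptyset)=1$, the vector $x=(q(B))_{B\ne\emptyset}$ is a system of affine coordinates, in which the admissible mass functions form an open subset of $\mathbb R_{>0}^{N-1}$.

**Definition 2.2** (*Conjunctive weights*). The weights $w(A)>0$, for $A\subsetneq\Omega$, are defined by $q(B)=\prod_{A\not\supseteq B}w(A)$ [21]. By [6], $w(A)=1$ outside $\mathcal L$. We therefore regard $w$ as a vector indexed by $\mathcal L\setminus\{\Omega\}$, and
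$$x=w^Y,\qquad Y(B,A)=1-Z(B,A)\quad(B\neq\emptyset,\ A\ne\Omega).\tag{1}$$

**Property 2.3** (*Minors of $Y$*). Every minor of $Y$ is, up to sign, a minor of $Z$. Moreover $\det Y=\pm1$, so that $w=x^{Y^{-1}}$ with $Y^{-1}$ an integer matrix.

**Proof.** Take the submatrix of $Z$ with the same rows and columns as the minor, together with row $\emptyset$ and column $\Omega$. This row and this column consist of ones. Subtract column $\Omega$ from the others and expand along row $\emptyset$. For the full minor, this gives $\det Y=\pm\det Z$. ∎

**Definition 2.4** (*Cautious rule* [9]). The Cautious fusion $m_{12}$ of $m_1$ and $m_2$ is the mass function with weights $\min(w_1,w_2)$. Its *conflict* is $m_{12}(\emptyset)$. If $m_1$ and $m_2$ are admissible, then $m_{12}$ vanishes outside $\mathcal L$.

### 2.2 Algorithms and their cost

**Definition 2.5** (*Algorithm*). An algorithm is a computation tree on real numbers, with at most countably many nodes, that halts on every admissible input. It has two kinds of steps.

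- *Free steps* are affine combinations with arbitrary real constants, and branchings on the sign of a computed value.
- *Counted steps* are products, quotients by a nonzero value, and square roots of a nonnegative value.

Its *cost* is the supremum, over admissible inputs, of the number of counted steps. The algorithm may depend on $\mathcal L$ in any way.

We write $C_w(\mathcal L)$ for the least cost of computing $w$ from $m$. We write $C_\wedge(\mathcal L)$ and $C_\emptyset(\mathcal L)$ for the least costs of computing $m_{12}$ and $m_{12}(\emptyset)$ from $m_1,m_2$.

*Remark.* Passing between masses and commonalities is free. Hence Dempster's rule costs at most $2N$, normalization included. Lower bounds on the cost also bound the total number of operations, and they remain valid if square roots are forbidden.

## 3 Lower bounds for the conjunctive decomposition

We first attach to each closed family a number, its expansion, which governs the algebraic degree of the decomposition. We then show that it bounds the cost of the three problems. Finally, we construct families of large expansion and give an optimal algorithm for one of them.

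### 3.1 Expansion

**Definition 3.1** (*Expansion*). The expansion of $\mathcal L$ is
$$H(\mathcal L)=\sum_{i:\ \sigma_i(Z)>1}\log\sigma_i(Z).$$
Since $\det Z=1$, it also equals $\frac12\sum_i|\log\sigma_i(Z)|$.

Let $\Delta$ be the largest absolute value of a minor of $Y$. By Jacobi's identity for complementary minors, $Y^{-1}$ has the same value of $\Delta$. Let $\deg(\mathcal L)$ be the degree of the Zariski closure of the graph of $m\mapsto w$. Strassen's bound for this map is $\log\deg(\mathcal L)$.

**Lemma 3.2** (*Expansion, minors and degree*). For every closed family,
$$H(\mathcal L)-2N\ \le\ \log\Delta\ \le\ \log\deg(\mathcal L)\ \le\ H(\mathcal L)+2N .$$

**Proof.** Put $d=N-1$. The matrix $Y$ has $\binom{2d}{d}\le4^d$ minors. By the Cauchy–Binet formula, their squares sum to $\det(I+YY^{\mathsf T})$. Hence
$$4^d\Delta^2\ge\prod_i\big(1+\sigma_i(Y)^2\big).$$
Padded with a zero row and a zero column, $Y$ differs from $-Z$ by a matrix of rank one. So $\sigma_i(Y)\ge\sigma_{i+1}(Z)$. As $\sigma_1(Z)\le N$, we get $\log\Delta\ge H(\mathcal L)-\log N-d\ge H(\mathcal L)-2N$.

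In the coordinates $x$, the graph is parametrized by the monomials whose exponent vectors are the $2d$ rows of $I$ and $Y^{-1}$. These vectors generate $\mathbb Z^d$. By Kouchnirenko's theorem [14], $\deg(\mathcal L)$ is $d!$ times the volume of their convex hull with $0$.

This polytope is the union of the simplices spanned by $0$ and $d$ of the vectors. Indeed, it is the union of the pyramids with apex $0$ over the facets that avoid $0$, and Carathéodory's theorem applies in each facet. For each simplex, $d!$ times the volume is the absolute value of a minor of $Y^{-1}$, and every minor occurs. Thus $\Delta\le\deg(\mathcal L)\le4^d\Delta$.

Finally, a minor of $Z$ of order $k$ is at most $\sigma_1(Z)\cdots\sigma_k(Z)$ in absolute value. Property 2.3 then gives $\Delta\le2^{H(\mathcal L)}$. ∎

### 3.2 From expansion to cost

The next lemma is Strassen's argument [22; 5, Ch. 8], written out for monomials so as to cover branchings and square roots. We use the Bézout inequality of Heintz [11] in two forms. First, the degrees of the irreducible components of a complex variety defined by $C$ equations of degree at most 2 sum to at most $2^C$. Second, the intersection of an irreducible variety $V$ with an affine subspace has at most $\deg V$ irreducible components.

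**Lemma 3.3** (*Degree bound for monomials*). Let $E$ be an integer matrix. Suppose that an algorithm computes $x^E$ on a nonempty open set of positive vectors, with at most $C$ counted steps. Then every minor of $E$ has absolute value at most $2^C$.

**Proof.** *Reduction to one path.* The inputs following a given path form a semialgebraic set. There are countably many paths, so one of them is followed on an open ball. We go through its steps in order, shrinking the ball so that every computed value is analytic on it. A radicand that vanishes identically has its root replaced by the constant 0. Any other radicand is made positive by shrinking. We obtain a straight-line program whose divisors and radicands vanish nowhere on the ball.

*The variety of the program.* Consider a nonsingular $r\times r$ submatrix $E'$ of $E$. Freeze the inputs outside its columns at the center of the ball, and call the remaining inputs $x$. Let $z_1,\dots,z_C$ be the results of the counted steps, taking $C$ to be their exact number. Each $z_i$ satisfies one of the equations
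$$z_i-ab=0,\qquad z_ib-a=0,\qquad z_i^2-a=0,$$
where $a,b$ are affine in $x,z_1,\dots,z_{i-1}$. The outputs in the rows of $E'$ are affine forms $f_j(x,z)$, and on the ball
$$f_j(x,z)=c_j\,(x^{E'})_j,\qquad c_j\neq0.\tag{2}$$

At a run of the program, the Jacobian of the $C$ equations with respect to $z$ is triangular with nonzero diagonal. Near this point, their complex solutions therefore form the graph of a holomorphic function of $x$. Let $V$ be the irreducible component containing this graph. Then $\deg V\le2^C$. By analytic continuation, (2) holds on $V$ once denominators are cleared. Moreover, the projection of $V$ to the $x$-coordinates is dense, so it contains a nonempty Zariski open subset $O$ of $(\mathbb C^*)^r$.

*Counting.* The map $x\mapsto x^{E'}$ is an endomorphism of the group $(\mathbb C^*)^r$. By the Smith normal form, its kernel $\Gamma$ has order $|\det E'|$. Finitely many translates of $O$ have a common point, so some coset $x_*\Gamma$ lies in $O$.

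Intersect $V$ with the affine subspace $\{f_j=c_j(x_*^{E'})_j\text{ for all }j\}$. By (2), the points of the intersection with $x\in(\mathbb C^*)^r$ project exactly onto $x_*\Gamma$. An irreducible component containing such a point has a dense subset with finite projection, so it projects to a single point. The intersection thus has at least $|\Gamma|$ components, and $|\Gamma|\le\deg V\le2^C$. ∎

**Theorem 3.4** (*Lower bound for each closed family*). For every closed family,
$$C_w(\mathcal L)\ge H(\mathcal L)-2N,\qquad C_\wedge(\mathcal L)\ge H(\mathcal L)-2N .$$
If in addition $\mu(\emptyset,B)\ne0$ for all $B\in\mathcal L$, then
$$C_\emptyset(\mathcal L)\ge\tfrac13\big(H(\mathcal L)-4N\big).$$

**Proof.** *Weights.* Apply Lemma 3.3 to $w=x^{Y^{-1}}$, and then Lemma 3.2.

*Cautious rule.* Choose sets of rows $\mathcal I$ and columns $\mathcal J$ with $|\det Y[\mathcal I,\mathcal J]|=\Delta$. Any vector $w$ with entries in $(0,1)$ is the weight vector of an admissible mass function. Indeed, it describes a conjunctive fusion of simple mass functions, in which each member of $\mathcal L$ receives positive mass.

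Consider the pairs $(w_1,w_2)$ of such vectors with $w_1<w_2$ on $\mathcal J$ and $w_1>w_2$ elsewhere. By (1), they correspond to a nonempty open set $U$ of pairs $(x_1,x_2)$. Let $P$ be the diagonal projection onto $\mathcal J$. On $U$, the commonalities $y$ of $m_{12}$ are
$$y=x_1^{E}\cdot x_2^{I-E},\qquad E=YPY^{-1},\tag{3}$$
the product being taken entrywise.

The rows of $Y^{-1}$ indexed by $\mathcal J$ are independent. So there is a set of columns $\mathcal K$ for which $\det Y^{-1}[\mathcal J,\mathcal K]$ is a nonzero integer. Then
$$|\det E[\mathcal I,\mathcal K]|=|\det Y[\mathcal I,\mathcal J]|\cdot|\det Y^{-1}[\mathcal J,\mathcal K]|\ge\Delta .$$
By Lemma 3.3, computing $y$ on any nonempty open subset of $U$ costs at least $\log\Delta$. Since $y$ is obtained from $m_{12}$ for free, the second bound follows.

*Conflict.* On $U$, the conflict is $c=1+\sum_{B\ne\emptyset}\mu(\emptyset,B)\,y_B$. The two exponent matrices in (3) sum to the identity, so
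$$x_{1,B}\,\frac{\partial c}{\partial x_{1,B}}+x_{2,B}\,\frac{\partial c}{\partial x_{2,B}}=\mu(\emptyset,B)\,y_B.\tag{4}$$
Take an algorithm of cost $C$ for $c$, and reduce it to a straight-line program on a ball in $U$, as in Lemma 3.3. Differentiate this program in reverse order, following Baur and Strassen [1]. If $g$ is the derivative of $c$ with respect to the result $z$ of a counted step, the new values needed are:

- $ga$ and $gb$ when $z=ab$;
- $g/b$ and $(g/b)z$ when $z=a/b$;
- $g/z$ when $z=\sqrt a$.

All other operations are free. The gradient of $c$ therefore costs at most $3C$, and (4) yields $y$ with $2(N-1)$ more products. Hence $3C+2N\ge\log\Delta\ge H(\mathcal L)-2N$. ∎

*Remark.* The bound on $C_w$ holds on every nonempty open set of admissible mass functions, for instance on those that are nearly vacuous. The other two bounds already hold for separable sources.

### 3.3 Families of large expansion

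We use two building blocks. The first is $\mathcal B=\{\emptyset,\{\omega\}\}$. Its zeta matrix has singular values $\varphi^{\pm1}$, where $\varphi$ is the golden ratio, and $\mu(\emptyset,\{\omega\})=-1$. The second has just one level more than a quasi-Bayesian family.

**Example 3.5** (*Affine plane*). Let $s=2^t$ with $t\ge1$, and let $\Omega=\mathbb F_s^2$. The family $\mathcal A_s$ consists of $\emptyset$, the singletons, the lines $\{(u,v):v=au+b\}$ for $a,b\in\mathbb F_s$, and $\Omega$. It is closed, and $N=2s^2+2$.

Let $M$ be the incidence matrix of points and lines, which is a submatrix of $Z$. A point lies on $s$ lines. Two distinct points lie on one common line if their first coordinates differ, and on none otherwise. Hence $MM^{\mathsf T}$ acts as multiplication by $s$ on the vectors that sum to zero over each vertical line. These form a space of dimension $s(s-1)$. So at least $s(s-1)$ singular values of $Z$ are at least $\sqrt s$, and
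$$H(\mathcal A_s)\ge\tfrac12\,s(s-1)\log s\ge\tfrac1{10}\,N\log s.\tag{5}$$
On singletons, lines and $\Omega$, the function $\mu(\emptyset,\cdot)$ takes the values $-1$, $s-1$ and $-(s-1)(s^2-s-1)$. None of them is zero.

For closed families on disjoint frames, put $\mathcal L\times\mathcal L'=\{A\cup A':A\in\mathcal L,\ A'\in\mathcal L'\}$. This family is closed. Its matrices $Z$ and $\mu$ are the Kronecker products of those of the factors. Write $\bar H(\mathcal L)=H(\mathcal L)/|\mathcal L|$.

**Lemma 3.6** (*Expansion of products*). We have $\bar H(\mathcal L\times\mathcal L')\ge\bar H(\mathcal L)$ and $\bar H(\mathcal L^k)\ge\sqrt{k/12}\;\bar H(\mathcal L)$.

**Proof.** Let $\xi$ be the logarithm of a uniformly chosen singular value of $Z$. Then $\mathbb E\xi=0$ and $\bar H(\mathcal L)=\frac12\mathbb E|\xi|$. For a product, this variable is the sum of independent variables attached to the factors. The first claim is therefore Jensen's inequality.

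For the second, let $\xi_i,\xi_i'$ be independent copies of $\xi$, and put $\zeta_i=\xi_i-\xi_i'$. The $\zeta_i$ are independent and symmetric. Khintchine's inequality $\mathbb E|\sum\pm a_i|\ge(\sum a_i^2/3)^{1/2}$, for independent uniform signs, gives
$$2\,\mathbb E\Big|\sum_{i\le k}\xi_i\Big|\ \ge\ \mathbb E\Big|\sum_{i\le k}\zeta_i\Big|\ \ge\ \frac1{\sqrt3}\,\mathbb E\Big(\sum_{i\le k}\zeta_i^2\Big)^{1/2}\ \ge\ \sqrt{\frac k3}\;\mathbb E|\zeta_1|\ \ge\ \sqrt{\frac k3}\;\mathbb E|\xi| .\qquad∎$$

**Theorem 3.7** (*Superlinear cost for all frame sizes*). There is a constant $c>0$ with the following property. For all integers $n_0,N_0$ with $n_0\le N_0\le2^{n_0}$ and $N_0$ large enough, there is an explicit closed family with at most $n_0$ states and at most $N_0$ members such that
$$\min(C_w,\,C_\wedge,\,C_\emptyset)\ \ge\ c\,N_0\sqrt{\log N_0\cdot\log\frac{2n_0}{\log N_0}} .$$

**Proof.** Put $\rho=n_0/\log N_0\ge1$. We construct a product of building blocks with more than $N_0/2$ members and with $\bar H=\Omega(\sqrt{\log N_0\cdot\log2\rho})$. This suffices: $\mu(\emptyset,\cdot)$ vanishes nowhere on such a product, so Theorem 3.4 applies, and its linear terms are negligible for $N_0$ large.

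If $\rho<16$, take $\mathcal B^{\lfloor\log N_0\rfloor}$ and apply Lemma 3.6.

Otherwise, let $s\ge2$ be the largest power of two with $4s^2\le\rho$. Then $\log2\rho\le7\log s$, and $N_s=2s^2+2$ satisfies $N_s\le\rho\le N_0$. Take
$$\mathcal L=\mathcal A_s^{\,k}\times\mathcal B^{\,j},\qquad k=\Big\lfloor\frac{\log N_0}{\log N_s}\Big\rfloor\ge1,\qquad j=\big\lfloor\log(N_0/N_s^k)\big\rfloor .$$
Its size lies in $(N_0/2,N_0]$. Its number of states is $ks^2+j\le(\rho/4+1)\log N_0\le n_0$. Since $\log N_s\le4\log s$, we have $k\ge\log N_0/(8\log s)$. Lemma 3.6 and (5) give
$$\bar H(\mathcal L)\ge\sqrt{\frac k{12}}\cdot\frac{\log s}{10}=\Omega\big(\sqrt{\log N_0\cdot\log2\rho}\big).\qquad∎$$

**Example 3.8** (*Powerset*). For $\mathcal L=2^\Omega=\mathcal B^n$, the variable $\xi$ is $\log\varphi$ times a sum of $n$ random signs. Theorem 3.4 gives $C_w\ge\big(\log\varphi/\sqrt{2\pi}-o(1)\big)\sqrt n\,2^n$. In our model, no algorithm can thus gain more than a factor $O(\sqrt n)$ over the FMT.

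### 3.4 A matching algorithm

On $\mathcal A_s$, the recursive formula of [6] performs one operation per pair of nested focal points, that is, $\Theta(N^{3/2})$ operations. We now reach the lower bound instead. The identity (6) below is the projection-slice formula for the finite Radon transform (compare [15]).

**Theorem 3.9** (*Complexity of the affine plane*). As $s=2^t\to\infty$,
$$\big(\tfrac18-o(1)\big)N\log N\ \le\ C_w(\mathcal A_s)\ \le\ \big(1+o(1)\big)N\log N .$$
The costs $C_\wedge(\mathcal A_s)$ and $C_\emptyset(\mathcal A_s)$ are also $\Theta(N\log N)$. The algorithms use square roots, and perform $O(N\log N)$ arithmetic operations and comparisons in total.

**Proof.** The lower bounds follow from Theorem 3.4 and the first inequality in (5).

For a real function $f$ on the lines, let $(Tf)(u,v)=\sum_a f(a,au+v)$ be its sum over the lines through $(u,v)$. Let $\chi(z)=(-1)^{\operatorname{Tr}z}$, where $\operatorname{Tr}:\mathbb F_s\to\mathbb F_2$ is the trace. Put $\hat f(\alpha,\beta)=\sum_{a,b}f(a,b)\chi(\alpha a+\beta b)$. The sum $\sum_\beta\chi(\beta z)$ equals $s$ if $z=0$ and vanishes otherwise, so
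$$s\,(Tf)(u,v)=\sum_\beta\hat f(\beta u,\beta)\,\chi(\beta v).\tag{6}$$
The right-hand side is computed by one Walsh–Hadamard transform of length $s^2$, followed by $s$ transforms of length $s$. This takes $3ts^2$ additions and subtractions.

Run the same program on positive numbers, with products and quotients in place of sums and differences. It returns the $s$-th power of the product of $f$ over the lines through each point. Taking $t$ successive square roots recovers the product itself. The multiplicative form of $T$ thus costs at most $4ts^2$.

Both $Z$ and $Z^{-1}$ can be applied with one call to $T$ and $O(N)$ further group operations, by treating $\Omega$, the lines, the singletons and $\emptyset$ in this order. With the convention $w(\Omega)=\prod_{A\neq\Omega}w(A)^{-1}$, Equation (1) reads $q=(1/w)^Z$. So $w$ is obtained from $m$ by applying $Z$ additively and then $Z^{-1}$ multiplicatively. The cost is $4ts^2+O(N)=(1+o(1))N\log N$.

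For the Cautious rule, compute $w_1$ and $w_2$, take their minimum, and perform the two transforms in the opposite direction. ∎

## 4 Limits of the degree bound

Since $\sigma_1(Z)\le N$, we always have $H(\mathcal L)\le N\log N$, so the plane has the largest possible order of expansion. It uses about $N/2$ states, however. One could hope to reach the same bound on a small frame, with a construction better than a product. We show that this is impossible.

The proof factors $Z$ into few matrices. Each factor is controlled by a set of commuting reflections, and the sizes of these reflections are controlled by entropy.

### 4.1 Commuting reflections

For an invertible real matrix $X$, put $\Lambda(X)=\big(\sum_i\ln^2\sigma_i(X)\big)^{1/2}$. We use the following standard facts [2; 4, Ch. II.2 and II.10].

**(a)** The positive definite matrices, with the distance $\delta(P,Q)=\frac12\big(\sum_i\ln^2\lambda_i(P^{-1}Q)\big)^{1/2}$, form a complete CAT(0) space. Here $\lambda_i$ denotes the eigenvalues. Each $X$ acts on this space isometrically by $P\mapsto XPX^{\mathsf T}$, and $\delta(I,XX^{\mathsf T})=\Lambda(X)$. In particular, $\Lambda(XX')\le\Lambda(X)+\Lambda(X')$.

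**(b)** In a CAT(0) space, the sum of the squares of the diagonals of a quadrilateral is at most the sum of the squares of its sides.

**(c)** In a complete CAT(0) space, a nonempty finite set lies in a unique closed ball of least radius.

**(d)** By Weyl's majorant theorem, $\sum_i\ln^2|\lambda_i(X)|\le\Lambda(X)^2$.

The next lemma combines Enflo's quadrilateral argument [10] with the classical fixed point argument of Cartan, Bruhat and Tits.

**Lemma 4.1** (*Reflections control a triangular matrix*). Let $S_1,\dots,S_k$ be diagonal matrices with entries $\pm1$, and group the coordinates into blocks according to their $k$ signs. If $R$ is block triangular for some order of these blocks, with identity diagonal blocks, then
$$\Lambda(R)^2\le4\sum_{i}\Lambda(RS_iR^{-1})^2 .$$

**Proof.** The matrices $RS_iR^{-1}$ generate a finite group $G$ of commuting involutions. For $g,g'\in G$, consider the quadrilateral formed by the images of $I$ under $1,g,gg',g'$. Its sides are $\Lambda(g),\Lambda(g'),\Lambda(g),\Lambda(g')$, and both diagonals equal $\Lambda(gg')$. By (b),
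$$\Lambda(gg')^2\le\Lambda(g)^2+\Lambda(g')^2 .$$
By induction, the orbit of $I$ lies within distance $\rho$ of $I$, where $\rho^2=\sum_i\Lambda(RS_iR^{-1})^2$. The center $P$ of the smallest ball containing this orbit is fixed by $G$, by (c), and satisfies $\delta(I,P)\le\rho$.

The matrix $R^{-1}PR^{-\mathsf T}$ is then fixed by every $S_i$, so it is block diagonal. Let $D$ be its positive square root. Since $(RD)(RD)^{\mathsf T}=P$, we have $\Lambda(RD)\le\rho$. The matrix $RD$ is block triangular with the diagonal blocks of $D$, so it has the eigenvalues of $D$. By (d), $\Lambda(D)\le\rho$. Hence $\Lambda(R)\le\Lambda(RD)+\Lambda(D^{-1})\le2\rho$. ∎

### 4.2 Reflections and entropy

For $X\subseteq\Omega$, let $Z_X$ be obtained from $Z$ by keeping only the entries $(B,A)$ with $B\cap X=A\cap X$. Thus $Z_\emptyset=Z$ and $Z_\Omega=I$. For $\omega\in\Omega$, let $S_\omega$ be the diagonal matrix with entry $-1$ at the sets containing $\omega$, and $+1$ elsewhere.

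**Lemma 4.2** (*Adding a block of states*). For $X\subseteq X'\subseteq\Omega$,
$$\Lambda(Z_XZ_{X'}^{-1})^2\le4\sum_{\omega\in X'\setminus X}\Lambda(Z_XS_\omega Z_X^{-1})^2 .$$

**Proof.** Group the members of $\mathcal L$ by their intersection with $X'\setminus X$, and order the blocks compatibly with inclusion. Then $Z_X$ is block triangular, and its block diagonal part is $Z_{X'}$. So Lemma 4.1 applies to $R=Z_XZ_{X'}^{-1}$. For $\omega\in X'\setminus X$, the matrix $S_\omega$ commutes with $Z_{X'}$, whence $RS_\omega R^{-1}=Z_XS_\omega Z_X^{-1}$. ∎

Let $\mathbf A$ be a uniformly random member of $\mathcal L$. Write $\operatorname{Ent}(\omega\mid X)$ for the conditional entropy, in nats, of the event $\omega\in\mathbf A$ given $\mathbf A\cap X$. Put $\psi(p)=p\ln^2(e^2/p)$ and $\psi(0)=0$. This function is increasing on $[0,1]$.

Closure under intersection enters in the next lemma, through the elimination step of [3].

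**Lemma 4.3** (*Size of one reflection*). For $\omega\notin X$ and $0<\theta\le1$,
$$\Lambda(Z_XS_\omega Z_X^{-1})^2\le\frac N2\Big(4\ln(e^2/\theta)\operatorname{Ent}(\omega\mid X)+\psi(\theta)\Big).$$

**Proof.** The matrix $Z_X$ is block diagonal. Each block is the inclusion matrix of a class $\mathcal C$ of sets having the same intersection with $X$. Split $\mathcal C$ into the sets without $\omega$, forming $\mathcal C_0$, and those with $\omega$, forming $\mathcal C_1$. Let $Z_0$ and $Z_1$ be their inclusion matrices.

The family $\mathcal C_1$ is closed under intersection. So if $B\in\mathcal C_0$ has a superset in $\mathcal C_1$, it has a least one, $B^+$. Let $F$ be the $\mathcal C_0\times\mathcal C_1$ matrix with ones at the positions $(B,B^+)$ and zeros elsewhere. The block of $Z_X$ factors as
$$\begin{pmatrix}Z_0&FZ_1\\0&Z_1\end{pmatrix}=\begin{pmatrix}I&F\\0&I\end{pmatrix}\begin{pmatrix}Z_0&0\\0&Z_1\end{pmatrix}.$$
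The corresponding block of $Z_XS_\omega Z_X^{-1}$ is therefore
$$K=\begin{pmatrix}I&-2F\\0&-I\end{pmatrix}.$$

The columns of $F$ have disjoint supports. Let $k_1,\dots,k_r$ be the sizes of the nonempty ones. Then $\sum k_i\le|\mathcal C|$ and $r\le p|\mathcal C|$, where $p=\min(|\mathcal C_0|,|\mathcal C_1|)/|\mathcal C|\le\frac12$.

By the singular value decomposition of $F$, the singular values of $K$ other than 1 are the reciprocal pairs $\sqrt{k_i+1}\pm\sqrt{k_i}$. For $k\ge1$ we have $\sqrt{k+1}+\sqrt k\le e\sqrt k$, and the function $k\mapsto\ln^2(e^2k)$ is concave and increasing. Hence
$$\Lambda(K)^2\le\frac12\sum_{i\le r}\ln^2(e^2k_i)\le\frac{|\mathcal C|}2\,\psi\Big(\frac r{|\mathcal C|}\Big)\le\frac{|\mathcal C|}2\,\psi(p).$$

For $p\le\frac12$, the binary entropy satisfies $h(p)\ge p\ln(1/p)+p/2$, so $p\ln(e^2/p)\le4h(p)$. Distinguishing the cases $p\ge\theta$ and $p<\theta$, we get
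$$\psi(p)\le4\ln(e^2/\theta)\,h(p)+\psi(\theta).$$
It remains to sum over the classes, since $\sum_{\mathcal C}|\mathcal C|\,h(p)=N\operatorname{Ent}(\omega\mid X)$. ∎

**Theorem 4.4** (*Upper bound on the expansion*). Every closed family with $N$ members on $n$ states satisfies
$$H(\mathcal L)\le10\,N\sqrt{\ln N}\;\ln\frac{en}{\ln N}.$$
Consequently, $\log\deg(\mathcal L)=O\big(N\sqrt{\log N}\,\log(2n/\log N)\big)$.

**Proof.** Put $\tau=(\ln N)/n<1$, $\theta=\tau^2$ and $\kappa=\ln(e^2/\theta)=2\ln(e/\tau)\ge2$.

*Ordering the states.* Start from $X_0=\emptyset$. Obtain $X_{i+1}$ by adding to $X_i$ a new state that maximizes $\operatorname{Ent}(\omega\mid X_i)$, and call this maximum $\eta_i$. Conditioning reduces entropy, so the $\eta_i$ are nonincreasing. By the chain rule, $\sum_{i<n}\eta_i=\ln N$.

*Cutting into blocks.* Let $b=\lceil\ln N\rceil\le n$. Put $a_0=0$ and $a_j=\min(n,2^{j-1}b)$ for $j\geq1$, and let $r$ be the first index with $a_r=n$. Then $r\le2+\log(1/\tau)\le\kappa$. Define
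$$\varepsilon_j=\sum_{\omega\in X_{a_j}\setminus X_{a_{j-1}}}\operatorname{Ent}(\omega\mid X_{a_{j-1}})\qquad(1\le j\le r).$$
We have $\varepsilon_1\le b\ln2\le2\ln N$. For $j\ge2$, block $j$ is at most twice as long as block $j-1$, so
$$\varepsilon_j\le(a_j-a_{j-1})\,\eta_{a_{j-1}}\le2\sum_{a_{j-2}\le i<a_{j-1}}\eta_i .$$
Hence $\sum_j\varepsilon_j\le4\ln N$. Moreover $n\psi(\theta)=4\tau\ln^2(e/\tau)\ln N\le6\ln N$, because $\tau\ln^2(e/\tau)\le4/e$.

*Multiplying the factors.* Put $R_j=Z_{X_{a_{j-1}}}Z_{X_{a_j}}^{-1}$, so that $Z=R_1\cdots R_r$. Lemmas 4.2 and 4.3 give
$$\sum_j\Lambda(R_j)^2\le2N(16\kappa+6)\ln N\le40\,\kappa N\ln N .$$
By (a) and the Cauchy–Schwarz inequality, $\Lambda(Z)\le\sum_j\Lambda(R_j)\le\kappa\sqrt{40N\ln N}$. A second use of this inequality gives
$$H(\mathcal L)\le\frac{\sqrt N\,\Lambda(Z)}{2\ln2}\le\frac{2\sqrt{10}}{\ln2}\,N\sqrt{\ln N}\;\ln\frac e\tau ,$$
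and the constant is less than 10. The bound on the degree follows from Lemma 3.2. ∎

*Remark.* The families of Theorem 3.7 therefore maximize $\log\deg$ up to a factor $O(\sqrt{\log(2n/\log N)})$. They do so up to a constant factor when $n=O(\log N)$, and also when $n\ge N^{\epsilon}$ for a fixed $\epsilon>0$, since $H\le N\log N$. Theorem 4.4 bounds the degree only. It does not provide an algorithm.

## 5 Transposition to the disjunctive decomposition

Let $\bar m(A)=m(\Omega\setminus A)$. The implicability and the disjunctive weight of $m$ at $A$ are the commonality and the conjunctive weight of $\bar m$ at $\Omega\setminus A$ [9]. This exchange costs nothing. It maps dual focal points [6] to focal points, and the Bold rule to the Cautious rule.

**Corollary 5.1** (*Dual bounds*). Theorems 3.4, 3.7, 3.9 and 4.4 hold for the union-closed families $\{\Omega\setminus A:A\in\mathcal L\}$. In their statements, the conjunctive weights, the Cautious rule and the conflict are replaced by the disjunctive weights, the Bold rule and the mass that the Bold rule gives to $\Omega$.

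## 6 Conclusion and perspectives

Focal points identify the sets on which the decompositions must be computed, but they cannot make the exact computation linear in general. The obstruction is algebraic, and it is present even when the focal sets are already closed under intersection. It also applies to the Cautious and Bold rules themselves, so avoiding the weights does not remove it. On the affine plane, Dempster's rule takes $O(N)$ counted operations, whereas the Cautious rule takes $\Theta(N\log N)$.

Three questions are left open. First, a factor $\sqrt{\log(2n/\log N)}$ separates Theorem 4.4 from the expansion of our families, and we expect the families to have the right order. Second, we do not know whether the upper bound of Theorem 3.9 can be attained without square roots. Third, our results concern exact computation with real numbers, and they say nothing about weights computed to a prescribed precision.
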